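# The Limits of Accelerated Clustering Through Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Kishore accelerated the sampling step of the expectation-maximization (EM) algorithm, which assigns $n$ points in $\mathbb{R}^d$ to $k$ normal components, or to new components with separation probability $\alpha$. That algorithm applies the covariance matrices through $O(n+k\log^3(k/\alpha))$ matrix-vector products. We determine, up to logarithmic factors, how far this number can be reduced. We assume that the means, weights and determinants are given, that the covariances are otherwise accessible only through products, and that their eigenvalues lie in $[1/\pi,B]$. Here $\alpha$ and $B\ge5$ are constants, and $d$ and $\nu=n/k$ are sufficiently large.

Up to a small error probability, giving each point its correct distribution takes $\tilde O(1)$ products per component. Making the assignments independent as well takes $\tilde\Theta(\min(d,\nu^{1/4}))$. Reproducing the output of the standard exponential-clock sampler takes $\tilde\Theta(\min(d,\nu^{2/5}))$. The optimal independent sampler weights its random projections by the reciprocal zeros of a truncated exponential series, which cancels the correlations between points.

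## 1. Introduction

In the stochastic form of the EM algorithm, every iteration draws a component for each data point from its posterior distribution. When the components have full covariance matrices, the expensive operation in this step is multiplying a vector by one of these matrices or by its inverse. The direct method performs $nk$ such products.

Kishore [12] reduces this count by hashing all the points against a few random directions per component. The hash values give a rough posterior, which is corrected by a constant expected number of exact likelihood evaluations per point. These evaluations keep the assignments correct and independent, and they account for the $nd^2$ term in the $O(ndk\log^3(k/\alpha)+nd^2)$ runtime of the sampling step. The version of Lloyd's algorithm in the same thesis accepts a weaker guarantee: each point has the right distribution, but different points are correlated through the shared hash functions. We ask how many products the sampling step of EM needs, and how many of them are the price of independence.

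Other fast methods for mixtures use hashing [1, 6] or cover trees [18] to reduce the work of comparing a point with many components. They do not answer this question. The closest work concerns estimating the trace [11, 14] or the diagonal [2, 3, 8] of a matrix in the matrix-vector model [15]. These estimators control the size of their errors, but the errors in different entries are correlated. One can refine the estimates until they determine every assignment, as in [7], but we prove that this approach is polynomially worse than optimal.

We give matching upper and lower bounds. Let $\nu=n/k$. For constant $\alpha$ and $B\ge 5$, and sufficiently large $d$ and $\nu$, the optimal number of products per component is $\tilde\Theta(\min(d,\nu^\theta))$, where $\theta$ is as follows.

| Covariance matrices | Independent assignments | Same output as the exponential-clock sampler |
|---|---|---|
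| Eigenvalues in $[1/\pi,B]$ | $1/4$ | $2/5$ |
| Eigenvalues in $[1/B,B]$, densities at most 1 | $1/2$ | $2/3$ |

In both cases, $\tilde O(1)$ products per component suffice if the assignments may be correlated. The first row corresponds to the setting of [12], where the bound is $\tilde O(\nu)$.

These results count products in one sampling step, in the worst case over mixtures, with means, weights and determinants given. They do not bound the runtime of algorithms that read individual matrix entries, or the cost of re-estimating the parameters.

## 2. Randomized probing

The usual estimate for the diagonal of a symmetric matrix $R$ averages $z_i(Rz)_i$ over $m$ random vectors $z$ [3]. Its errors in two different entries $i$ and $j$ have covariance $R_{ij}^2/m$ [2]. A weighted average replaces $1/m$ by the sum of the squared weights. With complex weights, we can make this sum vanish, along with the higher power sums.

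**Definition 1 (exponential probing).** Let $m$ be even, and define $\omega_1,\dots,\omega_m$ by

$$\sum_{j=0}^m \frac{x^j}{j!}=\prod_{t=1}^m(1+\omega_tx).$$

None of these numbers is real (see the appendix), so we may order them so that $\omega_{t+m/2}=\bar\omega_t$. Draw $z^1,\dots,z^{m/2}$ with independent standard complex normal entries, and put $z^{t+m/2}=\bar z^t$. The estimate of $R_{ii}$ is

$$\hat R_{ii}=\sum_{t=1}^m\omega_t\,\bar z^t_i\,(Rz^t)_i .$$

This estimate is real, and $m$ products with real vectors give it for every $i$. The zeros of the truncated exponential are classical objects [16].

Our bounds rest on two lemmas. Throughout, the distance between two distributions is total variation distance.

**Lemma 1.** *Let $R$ be a real symmetric $M\times M$ matrix whose rows have squared norm at most $\rho$, where $\rho\ge1$. Let $c_1,\dots,c_M$ be numbers such that $b_i=c_i+R_{ii}$ lies in $[1/4,3/4]$, and let $0<\delta<1$. Apply exponential probing with $m\ge c_*\rho\ln(2M/\delta)$, where $c_*$ is an absolute constant. Then flip coin $i$, using fresh randomness, with heads probability $\hat b_i=c_i+\hat R_{ii}$ clipped to $[0,1]$. The joint distribution of the $M$ outcomes is within $\delta$ of that of independent coins with heads probabilities $b_i$.*

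**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $h\ge16$ be even, and let $P^1,\dots,P^k$ be independent, uniformly random orthogonal projections of rank $h/2$ in $\mathbb{R}^h$. Suppose that an adaptive randomized algorithm computes at most $kh/32$ products $P^sv$ in expectation. It outputs estimates $\hat X_s$ of the sums $X_s=\sum_{j\le h/2}P^s_{jj}$ and estimates $\hat P^s_{jj}$ of their terms. Then, for uniformly random $s\le k$ and $j\le h/2$,*

$$\Pr\big[|\hat X_s-X_s|\ge c_0\big]\ge c_0\qquad\text{and}\qquad \Pr\big[|\hat P^s_{jj}-P^s_{jj}|\ge c_0/\sqrt h\big]\ge c_0 .$$

With the number of products in Lemma 1, the bounds of [2] estimate each $b_i$ only to constant accuracy. The lemma shows that this budget is already enough to simulate all the coins jointly. Lemma 2 uses the principle that a random matrix remains random on the subspace that has not been queried, as in [5, 11]. We use projections so that the bound applies to every function of the matrix at once. Both lemmas are proved in the appendix.

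We also need two standard facts.

**Fact 1.** *Let $E$ be a positive semidefinite $d\times d$ matrix and let $r\ge4$. With $2r$ products, one can compute a symmetric $\hat E$ such that $\|E-\hat E\|=O(\operatorname{tr}E/r)$ with probability at least $1-6e^{-r}$.*

If $2r>d$, we read $E$. Otherwise we take $\hat E=E\Omega(\Omega^TE\Omega)^+\Omega^TE$ for a normal $d\times2r$ matrix $\Omega$. Its error equals $\|(I-\Pi)E^{1/2}\|^2$, where $\Pi$ projects onto the range of $E^{1/2}\Omega$ [9]. The bound follows from [10, Corollary 10.9] with target rank and oversampling both equal to $r$.

**Fact 2.** *Let $\|G\|\le\gamma$, $\|u\|\le1$ and $m\ge L\ge1$. The average of $(u\cdot a)(u\cdot Ga)$ over $m$ independent standard normal vectors $a$ has mean $u^TGu$ and variance at most $2\gamma^2/m$. Its error is $O(\gamma\sqrt{L/m})$ with probability at least $1-e^{-6L}$.*

Each term is a product of normal variables with standard deviations at most $1$ and $\gamma$, so the tail bound is Bernstein's inequality [17, Theorem 2.8.1]. We call the $m$ pairs $(a,Ga)$ a *sketch* of size $m$. One sketch serves every $u$.

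## 3. Expectation-maximization

We follow the notation of [12]. Component $s$ has probability $p(s)$, mean $\mu_s$, covariance matrix $C_s$, and normalization factor $N_s=(\pi^d|C_s|)^{-1/2}$. For a data point $x_i$, we write

$$q_{is}=(x_i-\mu_s)^TC_s^{-1}(x_i-\mu_s),\qquad W_{is}=(1-\alpha)\,p(s)\,N_s\,e^{-q_{is}},\qquad W_{i0}=\alpha .$$

The sampling step independently gives each point an option $s\in\{0,\dots,k\}$ with probability proportional to $W_{is}$. Option 0 opens a new component. The *exponential-clock sampler*, also known as the Gumbel-max sampler, draws independent unit exponential variables $\xi_{is}$ and chooses the option with the smallest *time* $\xi_{is}/W_{is}$.

An algorithm receives the points, $\alpha$, and every $p(s)$, $\mu_s$ and $N_s$. A *product* reveals $f(C_s)v$ for a component $s$, vector $v$ and scalar function $f$ of the algorithm's choice. Arithmetic is exact, and we assume $n\ge k$. In [12], each hash direction and each exact likelihood costs one product. Our algorithms only multiply by $C_s^{-1}$.

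We consider three guarantees, each with an error parameter $\delta\le1/4$:

1. *Correct marginals.* Each point's assignment is within $\delta$ of its posterior distribution.
2. *Independent assignments.* The vector of all assignments is within $\delta$ of the product of the posteriors.
3. *Same output.* Given the variables $\xi_{is}$, the algorithm returns all the assignments of the exponential-clock sampler with probability at least $1-\delta$. Probabilities and expected costs include the randomness of these variables.

Fix $B\ge5$. A mixture is *floored* if all eigenvalues of all $C_s$ lie in $[1/\pi,B]$. It is *well-conditioned* if they lie in $[1/B,B]$ and every $N_s$ is at most 1.

The floor in [12] is stated as $\pi^{-1/2}$, and its role in the analysis is to ensure $N_s\le1$. We use $1/\pi$, the smallest floor that does so. Our upper bounds also cover the larger floor. However, that floor forces $N_s\le\pi^{-d/4}$, so for constant $\alpha$ and $d\gg\log n$, every point would open a new component with high probability.

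### 3.1 Reducing the number of products

Let $L=\lceil\ln(100nk/(\alpha\delta))\rceil$. The notation $\tilde O$ hides factors polynomial in $L$ and $B$. Our three algorithms share the following preprocessing steps:

1. We discard option $s\geq 1$ for point $i$ if $N_s<e^{-L}$ or $\|x_i-\mu_s\|^2>BL$. For every remaining pair, $u_{is}=(x_i-\mu_s)/\sqrt{BL}$ has norm at most 1.

2. We express each remaining $q_{is}$ as a known number plus $u_{is}^TG_su_{is}$, where $G_s$ is symmetric and has norm at most a known bound $\gamma$.

   For a well-conditioned mixture, we take $G_s=BL\,C_s^{-1}$ and $\gamma=B^2L$.

   For a floored mixture, $E_s=I-C_s^{-1}/\pi$ is positive semidefinite. Since $1-1/x\le\ln x$, every remaining component satisfies
   $$\operatorname{tr}E_s\le\ln|\pi C_s|=2\ln(1/N_s)\le2L .$$
   We apply Fact 1 with a parameter $r\ge3L$ and take $G_s=-\pi BL(E_s-\hat E_s)$. This gives $\gamma=\tilde O(1/r)$.

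   In either case, multiplying a vector by $G_s$ costs one product.

3. We use a sketch of size $m$ for each $G_s$ to compute estimates $\hat q_{is}$ with error at most $\Delta=O(\gamma\sqrt{L/m})$. We always take $m\ge m_0$, where $m_0=\tilde O(1)$ is at least $\max(L,2\gamma^2)$ and is large enough to give $\Delta\le1/4$.

To obtain the *same output*, we use the $\hat q_{is}$ to estimate the logarithm of each option's time. For each point, we keep the options whose estimates are within $2\Delta$ of the smallest estimate. If only one is kept, we return it. Otherwise, we evaluate the kept options exactly, using at most one product each, and return the best. This is the elimination strategy of [7].

For the other two guarantees, we take $m=m_0$ and reduce the problem to flipping coins. The numbers $b_{is}=q_{is}-\hat q_{is}+1/2$ lie in $[1/4,3/4]$. Each point runs $2L$ independent trials of the following form and takes its first accepted proposal:

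1. Propose option 0 with weight $\alpha$, or a remaining option $s\ge1$ with weight $(1-\alpha)p(s)N_se^{-\hat q_{is}+1/2}$.
2. If the proposal is 0, accept it.
3. Otherwise, flip a Poisson(1) number of coins with heads probability $b_{is}$. Accept if none shows heads.

This is the rejection step of [12], with the exact likelihood replaced by the familiar Poisson construction of an event of probability $e^{-b}$ (see [4]). We draw all proposals and Poisson counts in advance. A point that requests more than $10L$ coins receives none and is assigned arbitrarily. A point with no accepted proposal is also assigned arbitrarily. The two algorithms differ only in how they flip the coins.

To obtain *correct marginals*, we draw $10L$ more sketches of size $m_0$ for each component. The $j$th coin of a point uses the estimate of $b_{is}$ from the $j$th sketch, clipped to $[0,1]$.

To obtain *independent assignments*, we flip all $M_s$ coins of component $s$ together:

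1. Form the matrix $U$ with one row $u_{is}^T$ for each coin.
2. Let $\Pi$ project onto the top $\lceil\gamma\sqrt{M_s}\rceil$ right singular vectors of $U$, or onto its whole row space if that is smaller. Compute $G_s\Pi$. This is the deflation idea of [2, 14].
3. Apply Lemma 1, with error $\delta/(2k)$, to $R=U(I-\Pi)G_s(I-\Pi)U^T$.

A product with $R$ costs one product with $G_s$. For each row $u$ of $U$, the corresponding diagonal entry of $R$ differs from $u^TG_su$ by $2u^TG_s\Pi u-u^T\Pi G_s\Pi u$, which is known. Thus each heads probability is a known number plus a diagonal entry of $R$, as the lemma requires.

**Theorem 1.** *For floored or well-conditioned mixtures, correct marginals can be obtained with $\tilde O(k)$ products. Independent assignments and the same output can each be obtained with $\tilde O(k\min(d,\nu^\theta))$ products in expectation, where $\nu=n/k$ and:*

- *for floored mixtures, $\theta=1/4$ and $\theta=2/5$, respectively;*
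- *for well-conditioned mixtures, $\theta=1/2$ and $\theta=2/3$, respectively.*

*Proof.* With $kd$ products we can read every matrix, so we only need the bounds in terms of $\nu$.

A discarded option has $W_{is}\le p(s)e^{-L}$. The exact sampler therefore chooses some discarded option with probability at most $ne^{-L}/\alpha\le\delta/100$, and we may work with the remaining options. By Facts 1 and 2, all bounds in the preprocessing hold except with probability $e^{-L}$. We treat the three guarantees in turn.

1. *Same output.* When preprocessing succeeds, the true winner is kept, and every kept option has a time within a factor $e^{4\Delta}$ of the winning time.

   If a point's options have total weight $Z$, its winning time $T$ has mean $1/Z$. By memorylessness, the expected number of other options with time at most $e^{4\Delta}T$ is at most $Z(e^{4\Delta}-1)\mathbb{E}[T]=O(\Delta)$. We evaluate at most twice this many options. A failure of preprocessing adds at most $nke^{-L}\le1$ to the expected cost.

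   The expected cost per component is therefore $\tilde O(r+m+\nu\gamma/\sqrt m)$, with the term $r$ absent in the well-conditioned case. For well-conditioned mixtures, we take $m=\tilde\Theta(\nu^{2/3})$. For floored mixtures, $\gamma=\tilde O(1/r)$, and we take both $r$ and $m$ to be $\tilde\Theta(\nu^{2/5})$.

2. *Independent assignments.* Suppose first that the coins are ideal. A proposal $s\ge1$ is accepted with probability $e^{-b_{is}}$, so accepted proposals have probabilities proportional to $W_{is}$. All trials of a point fail with probability at most $(1-e^{-3/4})^{2L}\le e^{-L}$. A point requests more than $10L$ coins with probability at most $e^{2L(e-1)-10L}\le e^{-L}$. The total error with ideal coins is less than $\delta/2$, and Lemma 1 adds at most $\delta/2$.

   It remains to bound the row norms of $R$. Since $\|U\|_F^2\le M_s$, we have $\|U(I-\Pi)\|^2\le\sqrt{M_s}/\gamma$. Each row of $R$ thus has squared norm at most
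   $$\|U(I-\Pi)\|^2\,\|G_s\|^2\le\gamma\sqrt{M_s}.$$
   We use $\rho=1+\gamma\sqrt{M_s}$, so the coins of component $s$ cost $\tilde O(1+\gamma\sqrt{M_s})$ products. Because $\sum_sM_s\le10nL$, the Cauchy-Schwarz inequality bounds the total by $\tilde O(k+k\gamma\sqrt\nu)$. This proves the well-conditioned bound. For floored mixtures, we add $2kr$ and take $r=\tilde\Theta(\nu^{1/4})$.

3. *Correct marginals.* We take $r=3L$, so the cost is $\tilde O(k)$. The coins of a single point use different sketches and are independent. Each estimate of $b_{is}$ is unbiased, has variance at most 1, and leaves $[0,1]$ with probability at most $e^{-6L}$. By Cauchy-Schwarz, clipping changes its mean by at most $e^{-3L}$. The coins of that point are therefore within $10Le^{-3L}\le\delta/2$ of ideal coins, and the analysis in Case 2 applies. □

## 4. Lower bounds

In this section, we show that all four exponents are optimal. We hide a random projection in each covariance matrix. Independent assignments reveal a partial trace of this projection, and the output of the exponential-clock sampler reveals its individual diagonal entries. Lemma 2 shows that both are expensive to learn. The first reduction is related to the lower bounds for trace estimation in [11, 14].

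Let $h\le d$ be even, and draw $P^1,\dots,P^k$ as in Lemma 2. We build an instance as follows:

1. For a floored mixture, set $\sigma=\pi$ and $\lambda=1/h$. For a well-conditioned mixture, set $\sigma=\pi\sqrt2$ and $\lambda=1/2$.
2. Give every component mean 0 and probability $1/k$. Let $C_s^{-1}$ equal $\sigma(I-\lambda P^s)$ on the first $h$ coordinates and $\pi I$ on the others.
3. For each $j\le h/2$, include $g=\lfloor2n/h\rfloor$ copies of the point $y_j=e_j/\sqrt\sigma$. Put any remaining points at the origin.

The normalization factors all equal $N=(1-1/h)^{h/4}\in[3/4,1]$ in the first case, and $N=1$ in the second. In both cases, the eigenvalues lie in the required range. Nothing given to the algorithm depends on the projections, and one product with $P^s$ simulates a product with any $f(C_s)$.

At the point $y_j$, the quadratic form of component $s$ is $1-\lambda P^s_{jj}$. Its weight is therefore

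$$W=w\,e^{\lambda(P^s_{jj}-1/2)},\qquad\text{where } w=\frac{(1-\alpha)Ne^{-1+\lambda/2}}{k}=\Theta(1/k).\tag{1}$$

The total weight $Z$ of the options at any point is at most 1.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $B\ge5$, and suppose that $d$ and $\nu=n/k$ exceed a constant depending only on $\alpha$. In each of the four cases of Theorem 1, any adaptive randomized algorithm with error at most $1/4$ uses $\Omega(k\min(d,\nu^\theta))$ products in expectation on some input. The implied constant depends only on $\alpha$.*

*Proof.* Let $h$ be the largest even integer not exceeding $\min(d,c\nu^\theta)$, where $c>0$ is a sufficiently small constant. By assumption, $h$ is as large as any constant we need. Suppose that the algorithm uses at most $Q$ products in expectation on every input. We show how to turn its assignments into estimates.

1. *Independent assignments.* For both types of mixture, the choice of $h$ makes $h^2/(\lambda^2\nu)$ an arbitrarily small constant. Fix the projections and a component $s$, and suppose first that the assignments have exactly the right distribution.

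   Let $\beta=\min(\alpha,w)$. Mark each point assigned to $s$ with probability $\beta/w$, and each point assigned to option 0 with probability $\beta/\alpha$. Each copy of $y_j$ is marked with probability at least $\beta$. Given the set of marked points, the marked copies of $y_j$ belong to $s$ independently, with probability
   $$\phi_j=\frac12+\frac12\tanh\frac{\lambda(P^s_{jj}-1/2)}{2}.$$

   Put $g'=\lfloor\beta g/2\rfloor=\Omega(\nu/h)$. Since $\nu/h\ge h/c^2$, the Chernoff bound shows that every $y_j$ has at least $g'$ marked copies, except with probability $he^{-\beta g/8}\le0.01$. Let $F_j$ be the fraction of its first $g'$ marked copies that belong to $s$. We define
   $$\hat X_s=\frac h4+\frac4\lambda\sum_{j\le h/2}\Big(F_j-\frac12\Big).$$

   The variance of this estimate is at most $2h/(\lambda^2g')=O(h^2/(\lambda^2\nu))$. Since $|\tanh x-x|\le|x|^3/3$, its bias is at most
   $$D_s=\sum_{j\le h/2}|P^s_{jj}-1/2|^3 .$$
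   Each $P^s_{jj}$ has distribution $\mathrm{Beta}(h/4,h/4)$, so $\mathbb{E}[D_s]=O(h^{-1/2})$. For large $h$, we have $D_s\le c_0/2$ except with probability $c_0/4$ over the projections.

   For such projections, Chebyshev's inequality gives $|\hat X_s-X_s|<c_0$ with overall probability at least $0.98$. With the algorithm's assignments in place of exact ones, this probability is still at least $2/3$.

2. *Same output.* For both types of mixture, the choice of $h$ makes $\lambda\nu/h^{3/2}$ an arbitrarily large constant. Fix the projections, $s$ and $j$, and let $W$ be as in (1). We draw the variables $\xi$ ourselves.

   If the exponential-clock sampler assigns a copy $x_i$ of $y_j$ to $s$, then $\alpha\xi_{is}/\xi_{i0}\le W$. Let $\hat W$ be the largest of these lower bounds, and set $\tau=c_0\lambda/(2\sqrt h)$.

   A copy is assigned to $s$ with probability $W/Z=\Omega(1/k)$. Given this event, the winning time is exponential with rate $Z$. By memorylessness, the time of option 0 is within a factor $e^\tau$ of it with probability
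   $$\frac{\alpha(e^\tau-1)}{Z+\alpha(e^\tau-1)}\ge\frac{\alpha\tau}2 .$$
   One such copy ensures that $e^{-\tau}W\le\hat W\le W$. Because $g\tau/k=\Omega(\lambda\nu/h^{3/2})$, one exists with probability at least $0.98$.

   Solving (1) with $\hat W$ in place of $W$ then estimates $P^s_{jj}$ to within $\tau/\lambda<c_0/\sqrt h$. With the algorithm's assignments, this estimate succeeds with probability at least $2/3$.

In either case, an undefined estimate is set to 0. We run the algorithm $K$ times independently and take the median of each estimate. For a suitable absolute constant $K$, each median fails with probability at most $c_0/2$, including the randomness of the projections. This procedure uses at most $KQ$ products in expectation. Lemma 2 implies that $KQ>kh/32$. □

## Appendix A. Proofs of Lemma 1 and Lemma 2

We first record three properties of the weights in Definition 1. Write $e_m(x)=\sum_{j\le m}x^j/j!$.

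For even $m$ and $x<0$, Taylor's theorem gives $e_m(x)>e^x$. Hence $e_m$ has no real zeros, and no weight is real.

Near zero, $\sum_t\log(1+\omega_tx)=\log e_m(x)=x+O(x^{m+1})$. Comparing coefficients gives

$$\sum_t\omega_t=1,\qquad\sum_t\omega_t^\ell=0\quad\text{for }2\le\ell\le m.\tag{2}$$

Finally, for complex $x$ with $|x|\le m/4$,

$$|e^x-e_m(x)|\le\frac43\cdot\frac{(m/4)^{m+1}}{(m+1)!}\le\frac43\Big(\frac e4\Big)^{m+1}<e^{-m/4}\le|e^x| .$$

Thus $e_m$ has no zeros in this disc, and $|\omega_t|\le4/m$.

**Proof of Lemma 1.** We take $c_*$ large enough that $m\ge640\rho$. Let $\eta=\hat b-b$. Each $\eta_i$ is a sum of $m/2$ independent centered variables with subexponential norm $O(\sqrt\rho/m)$. By Bernstein's inequality,

$$\epsilon:=\Pr\big[\|\eta\|_\infty>1/16\big]\le2Me^{-\Omega(m/\rho)}.$$

Choose a smooth $\psi:\mathbb{R}\to[0,1]$ that equals 1 on $[-1/16,1/16]$, vanishes outside $[-1/8,1/8]$, and has $|\psi'|\le32$. Let $\chi=\prod_j\psi(\eta_j)$.

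Fix a subset of $\{0,1\}^M$, and let $f$ be the multilinear extension of its indicator. Ideal coins land in this subset with probability $f(b)$, which is within $\epsilon$ of $\mathbb{E}[\chi f(b)]$. Our coins do so with a probability within $\epsilon$ of $\mathbb{E}[\chi f(\hat b)]$. Changing one coordinate at a time gives

$$f(\hat b)-f(b)=\sum_i\eta_i\,g_i(\hat b),\qquad g_i(x)=\partial_if(x_1,\dots,x_{i-1},b_i,\dots,b_M).$$

It remains to bound each $\mathbb{E}[\eta_ig_i(\hat b)\chi]$. Fix $i$ and write $g=g_i$. This polynomial is multilinear, does not involve $x_i$, and is bounded by 1 in absolute value on $[0,1]^M$. Below, $g$ and its derivatives are evaluated at $\hat b$ unless another argument is shown.

A *path of length $\ell$* is a sequence $J=(j_0,\dots,j_\ell)$ of distinct indices with $j_0=i$. We write

$$R_J=\prod_{a=1}^\ell R_{j_aj_{a-1}},\qquad\partial_Jg=\partial_{j_1}\cdots\partial_{j_\ell}g .$$

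With $J$ ranging over paths of length $\ell$, define

$$T_\ell=\sum_t\omega_t^{\ell+1}\sum_JR_J\,\mathbb{E}\big[\bar z^t_{j_\ell}\,(Rz^t)_i\,(\partial_Jg)\,\chi\big].$$

In particular, $T_0=\mathbb{E}[(\eta_i+R_{ii})g\chi]$.

We apply complex Gaussian integration by parts, $\mathbb{E}[\bar z\,\Phi]=\mathbb{E}[\partial\Phi/\partial z]$, in the variable $z=z^t_{j_\ell}$. The derivative treats $\bar z$ as a constant. All functions involved are smooth, and they and their derivatives grow at most polynomially. There are three factors to differentiate:

1. The derivative of $(Rz^t)_i$ is $R_{ij_\ell}$. The resulting contribution is
   $$\Big(\sum_t\omega_t^{\ell+1}\Big)\sum_JR_JR_{ij_\ell}\,\mathbb{E}[(\partial_Jg)\chi].$$
   By (2), this equals $R_{ii}\mathbb{E}[g\chi]$ for $\ell=0$ and vanishes for $1\le\ell<m$.

2. By multilinearity, $\partial_Jg$ involves only coordinates $j\notin J$. For these coordinates,
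   $$\frac{\partial\hat b_j}{\partial z^t_{j_\ell}}=\omega_t\,\bar z^t_j\,R_{jj_\ell}.$$
   The conjugate term $\bar\omega_tz^t_j(R\bar z^t)_j$ contributes nothing, because $j\ne j_\ell$. Each path is thus extended by one index, and the contribution is exactly $T_{\ell+1}$.

3. The derivative of $\chi$ contributes
   $$S_\ell=\sum_t\omega_t^{\ell+1}\sum_JR_J\,\mathbb{E}\Big[(Rz^t)_i\,(\partial_Jg)\,\frac{\partial\chi}{\partial z^t_{j_\ell}}\Big].$$

Adding these identities for $\ell=0,\dots,m-1$, we obtain

$$\mathbb{E}[\eta_ig\chi]=T_m+\sum_{\ell<m}S_\ell.\tag{3}$$

We bound all the terms in the same way. For $x\in[1/8,7/8]^M$, Parseval's identity for independent coins with heads probabilities $x_j$ gives

$$\sum_{A\subseteq\{1,\dots,M\}}(\partial_Ag(x))^2\prod_{j\in A}x_j(1-x_j)\le1 .$$

Here $x_j(1-x_j)>1/10$, and a set of size $\ell\le m$ has at most $m^\ell$ orderings. Hence $\sum_J(\partial_Jg)^2\le(10m)^\ell$ whenever $\|\eta\|_\infty\le1/8$. The row bound and the symmetry of $R$ also give $\sum_JR_J^2\le\rho^\ell$.

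Let $Y^t_j$ be any random variables that vanish when $\|\eta\|_\infty>1/8$, and write $\|Y\|_{L^p}=(\mathbb{E}|Y|^p)^{1/p}$. For $\ell\le m$, Cauchy-Schwarz yields

$$\Big|\sum_t\omega_t^{\ell+1}\sum_JR_J\,\mathbb{E}\big[Y^t_{j_\ell}\,\partial_Jg\big]\Big|\le4\Big(\frac4m\Big)^{\ell}(10m\rho)^{\ell/2}\max_{t,j}\|Y^t_j\|_{L^2}\le4\cdot2^{-\ell}\max_{t,j}\|Y^t_j\|_{L^2}.\tag{4}$$

For $T_m$, we take $Y^t_j=\bar z^t_j(Rz^t)_i\chi$, whose $L^2$ norm is at most $\sqrt{2\rho}$. Then (4) gives $|T_m|\le\sqrt m\,2^{-m}\le2^{-m/2}$.

For $S_\ell$, we take $Y^t_j=(Rz^t)_i\,\partial\chi/\partial z^t_j$. We have $|\partial\chi/\partial z^t_j|\le32\sum_a|\partial\eta_a/\partial z^t_j|$, where

$$\frac{\partial\eta_a}{\partial z^t_j}=\omega_t\,\bar z^t_a\,R_{aj}+\mathbf 1_{a=j}\,\bar\omega_t\,(R\bar z^t)_j$$

is a centered complex normal variable with standard deviation at most $8\sqrt\rho/m$. Hölder's inequality gives $\|Y^t_j\|_{L^4}=O(M\rho/m)=O(M)$. Moreover, $Y^t_j$ vanishes unless $\|\eta\|_\infty>1/16$, so $\|Y^t_j\|_{L^2}=O(M\epsilon^{1/4})$. By (4), $\sum_\ell|S_\ell|=O(M\epsilon^{1/4})$.

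Summing (3) over $i$, we find that the two probabilities of our subset differ by at most

$$2\epsilon+M2^{-m/2}+O(M^2\epsilon^{1/4}).$$

This is at most $\delta$ when $c_*$ is sufficiently large. □

**Proof of Lemma 2.** We begin with a single uniformly random projection $P$ of half rank, in a space of even dimension $h'\ge14$. Let $H$ be symmetric, let $H_0$ be its traceless part, and let $Y=\operatorname{tr}(HP)$.

The variance of $Y$ is an orthogonally invariant quadratic form in $H$ that vanishes at the identity. It is therefore a multiple of $\|H_0\|_F^2$. A diagonal entry of $P$ has distribution $\mathrm{Beta}(h'/4,h'/4)$, with variance $1/(2h'+4)$. Taking $H=e_1e_1^T$ to bound the multiple, we find

$$\operatorname{Var}Y\ge\frac{\|H_0\|_F^2}{2h'+4}.$$

Write $P=OP_0O^T$ for a uniformly random rotation $O$. Then $Y$ is a $2\|H_0\|_F$-Lipschitz function of $O$ in the Frobenius norm. A $\Lambda$-Lipschitz function on $SO(h')$ deviates from its mean by $t$ with probability at most $2e^{-\Omega(h't^2/\Lambda^2)}$ [13, Theorem 5.17]. Thus $\mathbb{E}(Y-\mathbb{E}Y)^4=O((\operatorname{Var}Y)^2)$.

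For every real $a$, it follows that $\mathbb{E}(Y-a)^4=O((\mathbb{E}(Y-a)^2)^2)$. The Paley-Zygmund inequality now gives an absolute constant $c_1>0$ such that

$$\Pr\big[|Y-a|\ge c_1\|H_0\|_F/\sqrt{h'}\big]\ge c_1\qquad\text{for every }a.\tag{5}$$

Next, we describe what the algorithm learns. Condition on its random choices. We maintain that, after $t<h/2$ products with $P^s$, this projection is known on an invariant subspace of dimension $2t$. On the orthogonal complement $V_s$, it is a uniformly random projection of half rank, independently for different $s$.

Indeed, only the part of the next query lying in $V_s$ matters. If that part is zero, we answer an arbitrary nonzero query in $V_s$ as well. For nonzero $v\in V_s$, the vectors $P^sv$ and $v-P^sv$ are almost surely nonzero eigenvectors with eigenvalues 1 and 0. They span a plane on which $P^s$ is now known. Every orthogonal map of $V_s$ that fixes this plane pointwise preserves both the previous distribution and the answer. The conditional distribution on the complement of the plane is therefore uniform, which proves the claim.

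By Markov's inequality, a uniformly random $s$ receives at most $h/16$ products with probability at least $1/2$. Condition on such an $s$ and on the final transcript. Then $V_s$ has codimension at most $h/8$, and the estimates are fixed. We apply (5) on $V_s$ in two ways.

1. The sum $X_s$ is a known number plus $\operatorname{tr}(HP^s|_{V_s})$, where $H$ is the compression to $V_s$ of the projection onto the first $h/2$ coordinates. By counting dimensions, $H$ has at least $3h/8$ eigenvalues equal to 1 and at least $3h/8$ equal to 0. Hence $\|H_0\|_F^2\ge3h/16$. By (5), the error of $\hat X_s$ is $\Omega(1)$ with probability at least $c_1$.

2. Let $v_j$ be the projection of $e_j$ onto $V_s$. Since $\sum_{j\le h}(1-\|v_j\|^2)\le h/8$, at least half the indices $j\le h/2$ have $\|v_j\|^2\ge1/2$. For these indices, $P^s_{jj}$ is a known number plus $\operatorname{tr}(HP^s|_{V_s})$, where $H=v_jv_j^T$ and $\|H_0\|_F^2\ge1/8$. By (5), the error of $\hat P^s_{jj}$ is $\Omega(1/\sqrt h)$ with probability at least $c_1$.

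Both conclusions follow with $c_0=c_1/4$. □
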